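\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Sharp nodal error estimates for a space-time finite element method for delayed neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the temporal order of the nodal error of the space-time dGcG finite element method of Polner, van der Vegt and van Gils for delayed neural field equations in dimension $d\le3$. The time mesh is arbitrary, and the integrals and the history are evaluated exactly. For general continuous delays we remove the mesh-dependent factors from the known a-priori estimate. For delays $\tau_0+|x-y|$ on polytopal or $C^2$ domains, with a smooth firing rate and a kernel that is smooth in $x$, $y$ and $|x-y|$, we prove that polynomials of degree $q$ in time give order $\min\{2q+1,\,q+(d+5)/2\}$ for sufficiently smooth solutions. If only the history is assumed to be smooth, with no compatibility at the initial time, the order is $\min\{2q+1,\,d+7/2\}$. Both exponents are best possible on every polytope when $\tau_0>0$ and the final time exceeds $2\tau_0$.

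\medskip
\noindent\textit{Key words.} Neural fields, transmission delays, discontinuous Galerkin, superconvergence, spherical means

\medskip
\noindent\textit{AMS subject classifications.} 65M60, 65M15, 65R20, 42B10, 92C20
\end{abstract}

\section{Introduction}
This work is motivated by a basic obstacle to high-order time stepping for neural fields with a finite propagation speed. For a delay differential equation, one usually retains the full order of a method by fitting the time mesh to the delay and its breaking points \cite{BZ}. In a neural field every pair of points has its own delay, and no mesh can be fitted to all of them. We ask what order remains.

Schemes for delayed neural fields were proposed in \cite{FF} and \cite{LB}. The error analysis in \cite{LB}, like the general theory of projection methods in \cite{Av}, concerns the equation without delay. Polner, van der Vegt and van Gils \cite{PVG} introduced a Galerkin method that is discontinuous of degree $q$ in time and continuous of degree $r$ in space (dGcG-FEM). Their main result, \cite[Theorem 4.1]{PVG}, bounds the $L^2$ error at the time nodes for solutions in $H^{q+1}(0,T;H^{r+1}(\Omega))$. The bound contains a sum of spatial errors over all time levels, and multiplicities which count how often the delay term visits a time slab. On a uniform mesh with time step $k$ and element size $h$ it gives $O(k^{q+1/2}+k^{-1/2}h^{r+1})$. We know of no later improvement for this problem.

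Higher nodal orders are known for related equations. The order is $2q+1$ for ordinary differential equations \cite{LR,Th}. Nodal superconvergence for linear equations with one delay was studied by Li and Zhang \cite{LZ}, and by Brunner, Huang and Xie \cite{BHX}, who obtained order $q+2$ for pantograph equations on uniform meshes. For scalar Volterra integro-differential equations, Mustapha \cite{Mu} proved nodal estimates in which the gain depends on the singularity of the memory kernel. These results do not cover space dependent delays.

In this article we bound the nodal error of the dGcG-FEM by $C(E_h+k^p)$ on every time mesh with sufficiently small maximal step $k$. Here $E_h$ is the best approximation error in space, which is $O(h^{r+1})$ under the assumptions of \cite{PVG}. Integrals and history are evaluated exactly. The exponents are listed below, and Theorem \ref{main} gives the precise hypotheses.
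\begin{center}
\begin{tabular}{lll}
\hline
delay & regularity & exponent $p$\\ \hline
continuous & as in \cite{PVG}, Lipschitz firing rate & $q+1$\\
continuous & smooth solution, $q\ge1$ & $q+2$\\
continuous & Lipschitz history, $q\ge1$ & $3$\\
$\tau_0+|x-y|$ & smooth solution & $\min\{2q+1,\ q+(d+5)/2\}$\\
$\tau_0+|x-y|$ & $C^3$ history & $\min\{2q+1,\ d+7/2\}$\\ \hline
\end{tabular}
\end{center}
The last four lines require a smooth firing rate. The last two, which are our main contribution, also require a polytopal or $C^2$ domain in $\R^d$, $d\le3$, and a kernel that is smooth in $x$, $y$ and $|x-y|$. For $d=2,3$ the fourth line needs only the solution regularity assumed in \cite{PVG} with $r=1$. The fifth line assumes nothing about the solution. It shows, for instance, that quadratic elements in time have the full order five in two and three dimensions, although no breaking point is tracked. We also prove that the last four exponents cannot be increased.

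The reason for the high orders is that a distance dependent delay averages the solution over spheres, which damps the oscillatory part of the discretization error. To make this quantitative we combine the classical smoothing of spherical means \cite{St} with a variant of the average Fourier decay estimate of \cite{BHI}. We also use two established numerical ideas: stability with respect to the integrated residual, which goes back to Spijker \cite{Sp}, and correction functions as in \cite{CZZ}.

The article is organized as follows. Section \ref{s:model} states the model and the hypotheses. Section \ref{s:fem} recalls the method and establishes the smoothing properties of the delay term. The error estimates are proved in Section \ref{s:error}, and the matching lower bounds in Section \ref{s:sharp}.

\section{Neural fields with distance dependent delays}\label{s:model}
We consider the single population model
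\begin{equation}\label{NF}
\partial_tu+\alpha u=AS(u)\quad\text{in }\E=(0,T)\times\Omega,\qquad u=u_0\quad\text{for }t\in[-\tau_{max},0],
\end{equation}
where $\alpha>0$, $\tau_{max}=\max\tau$ and
\[
(Af)(t,x)=\int_\Omega J(x,y)f(t-\tau(x,y),y)\,dy .
\]
The first of the following hypotheses is always in force. The other two are used only where stated.
\begin{itemize}
\item[(H1)] $\Omega\subset\R^d$, $d\in\{1,2,3\}$, is a bounded Lipschitz domain. The functions $J$ and $\tau\ge0$ are continuous on $\bar\Omega\times\bar\Omega$, $S$ is Lipschitz, and $u_0$ is continuous on $[-\tau_{max},0]\times\bar\Omega$.
\item[(H2)] $S\in C^4(\R)$, with bounded derivatives of orders one to four.
\item[(H3)] $\Omega$ is a polytope or has a $C^2$ boundary, $\tau(x,y)=\tau_0+|x-y|$ with $\tau_0\ge0$, and $J(x,y)=J_0(x,y,|x-y|)$ with $J_0\in C^\infty(\R^{2d+1})$.
\end{itemize}
Any constant propagation speed reduces to (H3) by rescaling time. The kernel may be inhomogeneous and may have a kink on the diagonal. In particular, the sums of exponentials $e^{-\mu|x-y|}$ used in \cite{PVG,vG} are allowed. Picard iteration gives, for every $T$, a unique continuous solution with $u\in C^1([0,T];C(\bar\Omega))$, see \cite{vG}. In general $\partial_tu$ jumps at $t=0$.

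We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\theta$ for the norm of $H^\theta=H^\theta(\Omega)$. The dual of $H^\theta$ is $X_\theta\supset L^2(\Omega)$. The notations $L^p(V)$ and $H^s(V)$ refer to the time interval $(0,T)$. A hat denotes the Fourier transform, functions on $\Omega$ being extended by zero. We set
\[
\gamma=\frac{d+1}2,\qquad \jb\lambda=(1+\lambda^2)^{1/2},\qquad \I f(t)=\int_0^tf(s)\,ds .
\]
Approximations of $u$ are continued to $t<0$ by $u_0$, and error terms by zero. On functions that vanish for $t<0$ we have $\I A=A\I$. For any integrable $f$, Fubini's theorem gives
\begin{equation}\label{L1}
\|\I Af(t)\|\le|\Omega|^{1/2}\max|J|\int_{-\tau_{max}}^t\int_\Omega|f|\,dy\,ds .
\end{equation}
Constants $C$ and $c>0$ may depend on $q$, $T$, the data and the stated norms of $u$, but never on the meshes.

\section{The discontinuous Galerkin method}\label{s:fem}
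\subsection{The space-time discretization}
Let $0=t_0<\dots<t_N=T$, $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$ and $k=\max k_n\le1$. No relation between different steps is assumed. Let $W_h$ be a closed subspace of $L^2(\Omega)$ with orthogonal projection $P_h$, and put
\[
E_h=\max_{0\le t\le T}\|u(t)-P_hu(t)\| .
\]
For continuous finite elements of degree $r$ on $\Omega$, the standard approximation estimate used in \cite{PVG} gives $E_h\le Ch^{r+1}\max_t\|u(t)\|_{r+1}$. The choice $W_h=L^2(\Omega)$ corresponds to discretization in time only.

On each $I_n$ the dGcG solution $u_h$ is a polynomial of degree at most $q$ with coefficients in $W_h$. For every such polynomial $v$ it satisfies
\begin{equation}\label{scheme}
-\int_{I_n}(u_h,\partial_tv)\,dt+(u_h^{n,-},v^{n,-})-(u_h^{n-1,-},v^{n-1,+})
=\int_{I_n}(AS(u_h)-\alpha u_h,v)\,dt .
\end{equation}
Here $v^{n,\pm}$ are the one-sided limits at $t_n$, and $u_h^{0,-}=u_0(0)$. We study the nodal error
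\[
\err=\max_{1\le n\le N}\|u_h^{n,-}-u(t_n)\| .
\]

\subsection{How much does the delay term smooth?}\label{s:smooth}
Throughout this subsection we assume (H3). The goal is Proposition \ref{cancel}, which shows that the delay term almost annihilates functions with vanishing moments in time.

We begin with the effect of the boundary. Let $\Sigma_j=\{\xi\in\R^d:j\le|\xi|<j+1\}$ for $j=0,1,\dots$. For $f\equiv1$, decay of the following kind is the subject of \cite{BHI}. Our proof uses an elementary weak form of the restriction bounds for Neumann data, cf.\ \cite{CHT}.

\begin{lem}\label{shell}
For $0\le\theta\le1$ and $f\in H^\theta(\Omega)$ we have $\|\hat f\|_{L^2(\Sigma_j)}\le C\jb j^{-\theta}\|f\|_\theta$.
\end{lem}
\begin{proof}
By Plancherel's theorem and interpolation, it suffices to treat $\theta=1$ and $j\ge1$. Let $\psi$ have unit norm in $L^2(\R^d)$ and Fourier support in $\Sigma_j$. Define $w$, with the same Fourier support, by $\Delta w=j^2\psi$. The $L^2(\R^d)$ norms of $w$, $\nabla w$ and $(\Delta+j^2)w$ are at most $1$, $2j$ and $3j$, respectively. Since
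\[
j^2\int_\Omega f\psi=-\int_\Omega\nabla f\cdot\nabla w+\int_{\partial\Omega}f\,\partial_nw ,
\]
the claim follows by duality if the boundary integral is bounded by $Cj\|f\|_1$.

Suppose that $\Omega$ is a polytope, and choose coordinates in which a given face lies in $\{x_d=0\}$. Plancherel's theorem in the other variables and the Schwarz inequality give
\[
\|\partial_dw\|^2_{L^2(x_d=0)}\le C\sup_{\xi'}\int_{(\xi',\xi_d)\in\Sigma_j}\xi_d^2\,d\xi_d\le C(j+1)(2j+1).
\]
The trace theorem for $f$ now gives the bound.

Suppose that $\partial\Omega$ is $C^2$. The distance $\varrho$ to $\partial\Omega$ is $C^2$ in a closed collar of the boundary, and $|\nabla\varrho|=1$ there. After multiplication by a fixed cutoff we may assume that $f$ is supported in this collar. The divergence theorem for the field $f\cos(j\varrho)\nabla w+jfw\sin(j\varrho)\nabla\varrho$ yields
\[
\int_{\partial\Omega}f\,\partial_nw=\int_\Omega\Bigl[\cos(j\varrho)\bigl(\nabla f\cdot\nabla w+f(\Delta+j^2)w\bigr)+j\sin(j\varrho)\,w\operatorname{div}(f\nabla\varrho)\Bigr].
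\]
Each term is bounded by $Cj\|f\|_1$.
\end{proof}

In the next two lemmas we separate the variables in the kernel. Cutting off $J_0$ and expanding it in a Fourier series on a large box, we have on any fixed bounded set
\begin{equation}\label{sep}
J_0(x,y,s)=\sum_\nu c_\nu e^{i\nu_1\cdot x}e^{i\nu_2\cdot y}e^{i\nu_3s},
\end{equation}
where $c_\nu$ decays faster than any power of $|\nu|$. In the Sobolev spaces below, the norms of multiplication by these exponentials grow only polynomially in $\nu$.

\begin{lem}\label{symbol}
For $z=1+i\lambda$, $\lambda\in\R$, let $K(z)f(x)=\int_\Omega J(x,y)e^{-z|x-y|}f(y)\,dy$. Then, for $0\le\theta\le1$,
\[
\|K(z)f\|_\theta\le C|z|^{\theta+1-\gamma}\|f\|,\qquad \|K(z)f\|_\theta\le C|z|^{\theta-\gamma}\|f\|_1 .
\]
\end{lem}
\begin{proof}
The last factor in \eqref{sep} replaces $z$ by $z-i\nu_3$, which again costs only a power of $\jb{\nu_3}$. We may therefore take $J=1$. By the formula for the Poisson kernel and analytic continuation, the Fourier transform of $e^{-z|x|}$ is $c_dz(z^2+\rho^2)^{-\gamma}$, where $\rho=|\xi|$. Since $|z^2+\rho^2|=\jb{\lambda+\rho}\jb{\lambda-\rho}$ and $\theta\le1\le\gamma$,
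\[
\jb\rho^\theta|z|\,|z^2+\rho^2|^{-\gamma}\le C|z|^{\theta+1-\gamma}\jb{|\lambda|-\rho}^{-1}.
\]
The first estimate follows from Plancherel's theorem. The second follows from Lemma \ref{shell} and the inequality $\sum_j\jb{|\lambda|-j}^{-2}\jb j^{-2}\le C\jb\lambda^{-2}$.
\end{proof}

For $\varphi\in L^2(\Omega)$, $s\in\R$ and $y\in\Omega$, define
\[
W(s,y)=s^{d-1}\int_{\mathbb S^{d-1}}J_0(y+s\omega,y,s)\varphi(y+s\omega)\,d\omega,\qquad Z(s,y)=\int_0^sW(s',y)\,ds',
\]
where $\mathbb S^0=\{\pm1\}$ carries the counting measure. For $s>0$, $Z(s,y)$ is the integral of $J(x,y)\varphi(x)$ over the ball $|x-y|<s$.

\begin{lem}\label{dual}
If $\|\varphi\|\le1$, then $|Z(s,y)|\le C$ and $\|Z(s)\|\le C|s|^d$ for $|s|\le T$. Moreover,
\[
\|Z\|_{H^{\gamma+\theta}(-T,T;X_\theta)}\le C\qquad\text{for }0\le\theta\le1 .
\]
\end{lem}
\begin{proof}
The first two bounds follow from $|Z(s,y)|\le C\int_{|x-y|<|s|}|\varphi(x)|\,dx$ and Young's inequality. Let $\chi\in C_c^\infty(\R)$ equal one on $[-T,T]$. It remains to bound $\chi W$ in $H^{\gamma-1+\theta}(\R;X_\theta)$, and by \eqref{sep} we may take $J_0=1$. Then $W$ is defined for all $y\in\R^d$, and the spatial Fourier transform of $\chi W$ is $b(s,|\xi|)\hat\varphi(\xi)$, where
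\[
b(s,\rho)=\chi(s)s^{d-1}\int_{\mathbb S^{d-1}}e^{is\rho\omega_1}d\omega .
\]
Let $\hat b(\lambda,\rho)$ be the transform of $b$ in $s$, and let $\delta=\bigl||\lambda|-\rho\bigr|$. We claim that
\begin{equation}\label{bhat}
|\hat b(\lambda,\rho)|\le C\jb\rho^{1-\gamma}
\begin{cases}\jb\delta^{-3/2},&|\lambda|\le\rho,\\ \jb\delta^{-4},&|\lambda|>\rho.\end{cases}
\end{equation}
For $\rho\le1$ this holds because $b(\cdot,\rho)$ is bounded in $C_c^\infty(\R)$. Let $\rho>1$. For $d=1$ and $d=3$ the claim follows from $b=2\chi(s)\cos(s\rho)$ and $b=4\pi s\chi(s)\sin(s\rho)/\rho$, respectively. For $d=2$,
\[
\hat b(\lambda,\rho)=2i\int_{-\rho}^\rho\hat\chi'(\lambda-\nu)g(\nu)\,d\nu,\qquad g(\nu)=(\rho^2-\nu^2)^{-1/2}.
\]
The integral of $g$ over any interval of length at most one is bounded by $C\rho^{-1/2}$, and $\hat\chi$ is a Schwartz function. This proves \eqref{bhat} if $|\lambda|\ge\rho-2$. If $|\lambda|<\rho-2$, it bounds the contribution of $|\nu-\lambda|>\delta/2$ by $C\rho^{-1/2}\delta^{-4}$. On $|\nu-\lambda|\le\delta/2$ we integrate by parts. There $|g'|\le C\rho^{-1/2}\delta^{-3/2}$, and the boundary terms are $O(\rho^{-1/2}\delta^{-4})$. This proves the claim.

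We have $\jb\lambda\le\jb\rho$ if $|\lambda|\le\rho$, and $\jb\lambda\le C\jb\rho\jb\delta$ otherwise. Also $0\le\gamma-1+\theta\le2$. Pairing with $f\in H^\theta$ and applying \eqref{bhat} and Lemma \ref{shell} on each shell, we obtain for the transform of $\chi W$ in $s$
\[
\jb\lambda^{\gamma-1+\theta}\|\widehat{\chi W}(\lambda)\|_{X_\theta}\le C\sum_j\jb{|\lambda|-j}^{-3/2}\|\hat\varphi\|_{L^2(\Sigma_j)} .
\]
By the Schwarz inequality, the square of the right side is at most $C\sum_j\jb{|\lambda|-j}^{-3/2}\|\hat\varphi\|^2_{L^2(\Sigma_j)}$. Its integral over $\lambda$ is at most $C\|\varphi\|^2$.
\end{proof}

Linearization of \eqref{NF} produces the coefficient $S'(u)$, which has limited smoothness. We therefore work with the class
\[
\mathcal R=\{a:\ a,\partial_ta\in L^\infty(W^{1,4}(\Omega)),\ \partial_t^2a\in L^\infty(\E),\ \partial_t^3a\in L^2(\E)\}.
\]
Since $d\le3$, we have $H^2\subset W^{1,4}\subset L^\infty$ and $H^1\subset L^4$. Hence $H^3(H^2)\subset\mathcal R$. Also, $W^{1,4}$ acts boundedly by multiplication on $L^2$ and $H^1$, and so on $H^\theta$ and $X_\theta$ for $0\le\theta\le1$. Under (H2), the chain rule shows that $u\in\mathcal R$ implies $S'(u)\in\mathcal R$.

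We say that $f$ has \emph{$m$ vanishing moments} if $\int_{I_n}t^lf(t)\,dt=0$ for all $n$ and $0\le l<m$.

\begin{prop}\label{cancel}
Let $3/4\le\theta\le1$, and let $f\in L^2(H^\theta)$ have $m\ge1$ vanishing moments. Suppose that $a,\partial_ta\in L^\infty(\E)$, and that $a\in\mathcal R$ if $m\ge2$. Then, with $C$ independent of $f$,
\[
\max_{0\le t\le T}\|\I A(af)(t)\|\le Ck^{\min\{m,\gamma+\theta\}}\|f\|_{L^2(H^\theta)}+Ck^d\max_n\|f\|_{L^1(I_n;L^2)} .
\]
\end{prop}
\begin{proof}
Let $\|\varphi\|=1$ and $t'=t-\tau_0$. If $t'\le0$, then $\I A(af)(t)=0$. Otherwise let $t'\in I_n$ and put $Y(s)=Z(t'-s)$ for $0<s<T$. By Fubini's theorem,
\begin{equation}\label{pairing}
(\I A(af)(t),\varphi)=\int_0^{t'}(f(s),a(s)Y(s))\,ds .
\end{equation}
On $(t_{n-1},t')$ we have $\|Y(s)\|\le Ck^d$, so this part of the integral gives the second term of the estimate.

We next show that $aY$ is bounded in $H^{\min\{m,\gamma+\theta\}}(X_\theta)$, uniformly in $t$ and $\varphi$. By Lemma \ref{dual}, $Y$ is bounded in
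\[
L^\infty(\E)\cap H^\gamma(L^2)\cap H^{\gamma+\theta}(X_\theta).
\]
For $m=1$ the claim follows from $\gamma\ge1$. Let $m\ge2$, and denote time derivatives by dots. For $0\le\sigma\le1$, multiplication by $a$ is bounded on $H^\sigma(X_\theta)$, and multiplication by $\dot a$ is bounded on $H^\sigma(L^2)$. This is clear for $\sigma=0,1$ and follows in between by interpolation.

If $d=1$, then $\gamma=1$ and $\partial_t(aY)=a\dot Y+\dot aY$. The first term is bounded in $H^\theta(X_\theta)$ and the second in $H^1(L^2)$.

If $d=2,3$, put $\sigma=\gamma+\theta-2$, so that $0<\sigma\le\gamma-1\le1$. In
\[
\partial_t^2(aY)=a\ddot Y+2\dot a\dot Y+\ddot aY
\]
the first term is bounded in $H^\sigma(X_\theta)$ and the second in $H^\sigma(L^2)$. The third is bounded in $H^1(L^2)$, because each term of its derivative $(\partial_t^3a)Y+\ddot a\dot Y$ is the product of a bounded function and a square integrable function. This proves the claim.

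Let $Q$ be the slabwise $L^2$ projection in time onto polynomials of degree less than $m$. Taylor's formula and interpolation give
\[
\|g-Qg\|_{L^2(X_\theta)}\le Ck^\sigma\|g\|_{H^\sigma(X_\theta)},\qquad 0\le\sigma\le m .
\]
On $(0,t_{n-1})$ the vanishing moments allow us to replace $aY$ by $aY-Q(aY)$ in \eqref{pairing}. This gives the first term of the estimate.
\end{proof}

\section{Error analysis}\label{s:error}
We use the standard interpolant of \cite[Chapter 12]{Th}. If $w$ is continuous with values in a Banach space $V$, then $\Pi w$ is the piecewise polynomial of degree at most $q$ such that $(\Pi w)^{n,-}=w(t_n)$ for $n\ge1$ and $\Pi w-w$ has $q$ vanishing moments. By scaling, $\Pi$ is bounded in the maximum norm on each slab by a constant depending only on $q$. Taylor's formula then gives
\begin{equation}\label{interp}
\|\Pi w-w\|_{L^p(I_n;V)}\le Ck_n^m\|\partial_t^mw\|_{L^p(I_n;V)},\qquad 1\le m\le q+1,\quad 1\le p\le\infty .
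\end{equation}
For $w\in L^\infty(L^2)$ define
\[
\Phi(w)=P_h\Pi\bigl[u_0(0)+\I(AS(w)-\alpha w)\bigr].
\]

\begin{prop}\label{stab}
There is $k_0>0$ such that for $k\le k_0$ the scheme \eqref{scheme} has a unique solution. It satisfies $u_h=\Phi(u_h)$, and for every $w\in L^\infty(L^2)$,
\[
\|w-u_h\|_{L^\infty(L^2)}\le C\|w-\Phi(w)\|_{L^\infty(L^2)} .
\]
The constants $k_0$ and $C$ do not depend on $W_h$ or the history.
\end{prop}
\begin{proof}
Replace $AS(u_h)-\alpha u_h$ in \eqref{scheme} by a given function $F$. Integration by parts and the definition of $\Pi$ show that $P_h\Pi[u_0(0)+\I F]$ solves this linear scheme. The solution is unique: on each slab, test functions constant in time determine $u_h^{n,-}$, and the others then determine the first $q$ moments. Thus \eqref{scheme} is equivalent to $u_h=\Phi(u_h)$.

By \eqref{L1} there is a constant $L$, depending only on $q$, $|\alpha|$, $|\Omega|$, $\max|J|$ and the Lipschitz constant of $S$, such that
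\[
\|\Phi(w_1)-\Phi(w_2)\|_{L^\infty(I_n;L^2)}\le L\int_0^{t_n}\|w_1-w_2\|\,dt .
\]
If $Lk\le1/2$, the contraction principle determines $u_h$ slab by slab. Put $e_n=\|w-u_h\|_{L^\infty(I_n;L^2)}$ and $\delta=\|w-\Phi(w)\|_{L^\infty(L^2)}$. Then $e_n\le2\delta+2L\sum_{j<n}k_je_j$, and the discrete Gr\"onwall inequality gives $e_n\le2e^{2LT}\delta$.
\end{proof}

We also need to know how smooth $u$ is when the history does not match the equation at $t=0$. For a Hilbert space $V$ and $s>0$, let $B^s(V)$ be the Besov space $B^s_{2,\infty}(0,T;V)$. It consists of the restrictions to $(0,T)$ of those $w\in L^2(\R;V)$ for which
\[
\sup_{\Lambda\ge1}\Lambda^{2s}\int_{|\lambda|>\Lambda}\|\hat w(\lambda)\|_V^2\,d\lambda<\infty .
\]
It is the real interpolation space $(H^{m_0}(V),H^{m_1}(V))_{\vartheta,\infty}$ whenever $0\le m_0<s<m_1$ and $s=(1-\vartheta)m_0+\vartheta m_1$, see \cite[Chapter 6]{BL}. Hence, for $q\ge1$ and non-integer $s>1$, \eqref{interp} implies
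\begin{equation}\label{interpB}
\|\Pi w-w\|_{L^2(V)}\le Ck^{\min\{q+1,s\}}\|w\|_{B^s(V)} .
\end{equation}

\begin{prop}\label{reg}
Assume (H2), (H3) and $u_0\in C^3([-\tau_{max},0]\times\bar\Omega)$. Then
\[
u\in\mathcal R\cap B^{\gamma+7/4}(H^{3/4}).
\]
\end{prop}
\begin{proof}
Each step below holds for every $T$, so its conclusion is also available on $(0,T+1)$.

The function $S(u)$ is Lipschitz in $t\in[-\tau_{max},T]$, uniformly in space. Since $J$ and $\tau$ are Lipschitz, $AS(u)$ is Lipschitz in $(t,x)$. The formula
\begin{equation}\label{voc}
u(t)=e^{-\alpha t}u_0(0)+\int_0^te^{-\alpha(t-s)}AS(u)(s)\,ds
\end{equation}
and \eqref{NF} show that $u$ and $\partial_tu$ are Lipschitz on $\bar\E$. This gives all the conditions for $u\in\mathcal R$ except the one on $\partial_t^3u$. It also shows that the jump $b_1$ of $\partial_tS(u)$ at $t=0$ belongs to $H^1(\Omega)$.

Extend $u_0$ to $t<-\tau_{max}$ by its cubic Taylor polynomial in $t$. Let $v=\chi S(u)$, where $\chi\in C_c^\infty(-\tau_{max}-1,T+1)$ equals one on $[-\tau_{max},T]$. Then $AS(u)=Av$ on $[0,T]$. In the sense of distributions, $\partial_t^2v=b_1\delta_0+v_2$, where $v_2\in L^2(\R;L^2)$ has compact support.

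For $z=1+i\lambda$, let $\tilde v(z)=\int_\R e^{-zt}v(t)\,dt$ be the Fourier transform of $e^{-t}v$. Then
\[
\widetilde{Av}=e^{-z\tau_0}K(z)\tilde v,\qquad \tilde v=z^{-2}(b_1+\tilde v_2).
\]
Lemma \ref{symbol} and $\gamma\ge1$ give $|z|^2\|\widetilde{Av}\|\le C(|z|^{-1}\|b_1\|_1+\|\tilde v_2\|)$, which is square integrable in $\lambda$. Thus $Av\in H^2(L^2)$, and \eqref{voc} gives $u\in H^3(L^2)$. Hence $u\in\mathcal R$.

By the chain rule, $v$ is now in $H^3$ with values in $L^2(\Omega)$ on both sides of $t=0$. Therefore $\partial_tv_2=b_2\delta_0+v_3$, with $b_2\in L^2(\Omega)$ and compactly supported $v_3\in L^2(\R;L^2)$. It follows that $\tilde v=z^{-2}b_1+z^{-3}(b_2+\tilde v_3)$. Lemma \ref{symbol} with $\theta=3/4$ yields
\[
\|\widetilde{Av}(z)\|_{3/4}\le C|z|^{-\gamma-5/4}\bigl(\|b_1\|_1+\|b_2\|+\|\tilde v_3(z)\|\bigr).
\]
The integral of the square over $|\lambda|>\Lambda$ is $O(\Lambda^{-2\gamma-3/2})$, so $Av\in B^{\gamma+3/4}(H^{3/4})$. The integral operator in \eqref{voc} maps $H^m(V)$ to $H^{m+1}(V)$ for every $m$, and hence $B^s(V)$ to $B^{s+1}(V)$. This completes the proof.
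\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume (H1), and let $u_h$ solve \eqref{scheme} on any time mesh with $k\le k_0$.
\begin{itemize}
\item[(a)] If $u\in H^{q+1}(L^2)$, then
\[
\err\le CE_h+C\Bigl(\sum_{n=1}^Nk_n^{2q+2}\int_{I_n}\|\partial_t^{q+1}u\|^2dt\Bigr)^{1/2}.
\]
If the delay term of the scheme uses a bounded approximation $u_{0,h}$ of the history, the same bound holds with the additional term $C\|u_{0,h}-u_0\|_{L^1((-\tau_{max},0)\times\Omega)}$.
\item[(b)] Assume (H2) and $q\ge1$. If $\partial_t^mu\in L^\infty(\E)$ for an integer $1\le m\le q+1$, then
\[
\err\le C(E_h+k^{m+1}).
\]
One may take $m=2$ whenever $u_0$ is Lipschitz in $t$, uniformly in $x$.
\item[(c)] Assume (H2), (H3) and $u\in H^{q+1}(H^2)$. If $d=1$ and $q\ge2$, assume also that $\partial_t^{q+1}u\in L^\infty(L^2)$. Then
\[
\err\le C\bigl(E_h+k^{\min\{2q+1,\;q+(d+5)/2\}}\bigr).
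\]
\item[(d)] Assume (H2), (H3) and $u_0\in C^3([-\tau_{max},0]\times\bar\Omega)$. Then
\[
\err\le C\bigl(E_h+k^{\min\{2q+1,\;d+7/2\}}\bigr).
\]
\end{itemize}
\end{thm}

Part (a), with the interpolated history, is the estimate of \cite[Theorem 4.1]{PVG} without the multiplicities and with a maximum in place of the sum over time levels. Parts (b)--(d) use the exact history, as does the algorithm in \cite[Section 3.2]{PVG}.

\begin{proof}
Let $\eta=\Pi u-u$. Since $u=u_0(0)+\I(AS(u)-\alpha u)$, the function $w=\Pi u$ satisfies
\[
w-\Phi(w)=\Pi(u-P_hu)+P_h\Pi\I\bigl[\alpha\eta-A(S(w)-S(u))\bigr].
\]
By \eqref{L1}, the right side is bounded in $L^\infty(L^2)$ by $C(E_h+\|\eta\|_{L^2(L^2)})$. If the history is approximated, \eqref{L1} adds the stated term. Since $w^{n,-}=u(t_n)$, part (a) follows from Proposition \ref{stab} and \eqref{interp}. It includes the case $q=0$ of (c) and (d), so from now on $q\ge1$ and (H2) holds.

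\medskip\noindent\textbf{Correction of the interpolant.}
Define
\[
\eta_0=\eta,\qquad \eta_{j+1}=-\alpha\Pi\I\eta_j\quad(0\le j<q).
\]
We claim that $\eta_j$ has $q-j$ vanishing moments, that $\eta_j^{n,-}=0$, and that
\begin{equation}\label{corr}
\|\eta_j\|_{L^p(I_n;V)}\le Ck_n^j\|\eta\|_{L^p(I_n;V)},\qquad 0\le j\le q,
\end{equation}
for $1\le p\le\infty$ and $V=H^\theta$ or $C(\bar\Omega)$, whenever the right side is finite. This is clear for $j=0$. Suppose that it holds for some $j<q$. Then $\eta_j$ has mean zero on each slab. Hence $\I\eta_j$ vanishes at all nodes and is bounded on $I_n$ by $\|\eta_j\|_{L^1(I_n;V)}$. Integration by parts shows that it has $q-j-1$ vanishing moments. The operator $\Pi$ preserves these moments and the nodal values, so the claim holds for $j+1$.

Put $\zeta=\sum_{j=0}^q\eta_j$, and now let $w=u+\zeta$. This is a piecewise polynomial with $w^{n,-}=u(t_n)$. The definition of the $\eta_j$ gives $\sum_{j=1}^q\eta_j+\alpha\Pi\I\zeta=\alpha\Pi\I\eta_q$, and therefore
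\[
w-\Phi(w)=(w-P_hw)+P_h\Pi\I\bigl[\alpha\eta_q-A(S(u+\zeta)-S(u))\bigr].
\]
The linear map $u\mapsto w$ commutes with $P_h$ and is bounded in the $L^\infty(L^2)$ norm. Thus the first term is at most $CE_h$. Let $a=S'(u)$, and note that $a$ and $\partial_ta$ are bounded on $\E$. We have $|S(u+\zeta)-S(u)-a\zeta|\le C|\zeta|^2$. Apply \eqref{L1} to this remainder and to $a\eta_q$. Proposition \ref{stab} and \eqref{corr} then give
\begin{equation}\label{master}
\err\le C\Bigl(E_h+k^q\|\eta\|_{L^2(L^2)}+\|\eta\|_{L^2(L^2)}^2+\sum_{j=0}^{q-1}\max_t\|\I A(a\eta_j)(t)\|\Bigr).
\end{equation}

\medskip\noindent\textbf{Part (b).}
By \eqref{interp}, applied pointwise in space, $|\eta|\le Ck^m$. For $j<q$ it follows that $|\I\eta_j|\le Ck^{m+1}$. The same bound holds for
\[
\I(a\eta_j)=a\,\I\eta_j-\I(\partial_ta\,\I\eta_j),
\]
and hence for $\I A(a\eta_j)=A\I(a\eta_j)$. Now \eqref{master} gives the estimate. If $u_0$ is Lipschitz in time, then so is $AS(u)$, and \eqref{NF} shows that $\partial_t^2u$ is bounded on $\E$.

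\medskip\noindent\textbf{Parts (c) and (d).}
If $q\ge2$, then $a\in\mathcal R$. This follows from $H^3(H^2)\subset\mathcal R$ in case (c), and from Proposition \ref{reg} in case (d). We may therefore apply Proposition \ref{cancel} to $\eta_j$ with $m=q-j$. Since $j+\min\{q-j,\gamma+\theta\}\ge\min\{q,\gamma+\theta\}$, \eqref{corr} and \eqref{master} give
\begin{equation}\label{master2}
\err\le C\Bigl(E_h+k^{\min\{q,\gamma+\theta\}}\|\eta\|_{L^2(H^\theta)}+k^d\max_n\|\eta\|_{L^1(I_n;L^2)}+\|\eta\|^2_{L^2(L^2)}\Bigr).
\end{equation}
Denote the last three terms by $T_1$, $T_2$ and $T_3$. The Schwarz inequality gives $T_2\le k^{d+1/2}\|\eta\|_{L^2(L^2)}$.

For (c), take $\theta=1$. By \eqref{interp}, $\|\eta\|_{L^2(H^1)}\le Ck^{q+1}$. Hence $T_1$ has the stated order and $T_3\le Ck^{2q+2}$. The bound $T_2\le Ck^{q+d+3/2}$ suffices if $d\ge2$ or $q=1$. In the remaining case the additional assumption gives $T_2\le Ck^2\|\eta\|_{L^\infty(L^2)}\le Ck^{q+3}$, as required.

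For (d), take $\theta=3/4$ and put $\beta=\min\{q,\gamma+3/4\}$. Proposition \ref{reg} and \eqref{interpB} give $\|\eta\|_{L^2(H^{3/4})}\le Ck^{\beta+1}$. Thus $T_1+T_3\le Ck^{2\beta+1}$, and $2\beta+1=\min\{2q+1,d+7/2\}$. Finally, $u\in H^3(L^2)$ gives $T_2\le Ck^{d+1/2+\min\{q+1,3\}}$. This is $O(k^{d+7/2})$ for $q\ge2$ and $O(k^3)$ for $q=1$.
\end{proof}

\section{Examples and sharpness}\label{s:sharp}
In this section we show that the exponents in parts (b)--(d) are attained, already for a linear firing rate and on meshes that are uniform except for a few slabs.

\begin{thm}\label{sharp}
Let $\Omega$ be a polytope, $\tau_0>0$, $T>2\tau_0$, $q\ge1$, $S(u)=u$ and $W_h=L^2(\Omega)$. Consider one of the following cases:
\begin{itemize}
\item[(i)] $\tau=\tau_0$ and $p=q+2$, or $\tau=\tau_0+|x-y|$ and $p=\min\{2q+1,q+(d+5)/2\}$;
\item[(ii)] $\tau=\tau_0$ and $p=3$, or $\tau=\tau_0+|x-y|$ and $p=\min\{2q+1,d+7/2\}$.
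\end{itemize}
Then there are $\alpha>0$, a kernel of the form in (H3), a $C^\infty$ history and a sequence of time meshes with $k\to0$ such that $\err\ge ck^p$. In case (i) the solution is $C^\infty$ as well.
\end{thm}

For a fixed time mesh, Proposition \ref{stab} shows that the finite element solution tends to the time-discrete solution as $h\to0$. The lower bounds therefore persist when $h$ is sufficiently small in terms of $k$. The proof of Theorem \ref{sharp} occupies the rest of the section.

\subsection{Reduction to a Taylor coefficient}
If $p=2q+1$, take $J=0$ and $u=e^{-\alpha t}$. One step of the method is then multiplication by the subdiagonal Pad\'e approximant of $e^{-\alpha k}$, whose order is exactly $2q+1$ \cite{LR,Th}. Uniform meshes give the lower bound. We may thus assume that $p<2q+1$, which forces $q\ge2$.

We use two families of problems depending on parameters $(\alpha,\mu)$. The following lemma spares us from computing their full errors.

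\begin{lem}\label{montel}
Let $k$ run through a sequence tending to zero. Suppose that on each ball of $\mathbb C^2$, for all small $k$, the functions $e_k(\alpha,\mu)\in L^2(\Omega)$ are holomorphic and satisfy $\|e_k\|\le Ck^p$. Suppose also that, for a fixed $l$, the coefficient of $\mu^l$ in $e_k(0,\mu)$ has norm at least $ck^p$. Then $\limsup k^{-p}\|e_k(\alpha,\mu)\|>0$ for almost every $(\alpha,\mu)\in\R^2$.
\end{lem}
\begin{proof}
Let $\varphi_k$ be that coefficient divided by its norm. By Montel's theorem, a subsequence of $k^{-p}(e_k,\varphi_k)$ converges locally uniformly to an entire function. This function has a nonzero Taylor coefficient, so its real zeros form a null set.
\end{proof}

For $S(u)=u$ we have $a=1$ and there is no quadratic remainder. The sign of $\alpha$ was never used above. Hence the proofs of Sections \ref{s:fem} and \ref{s:error} hold for complex $\alpha$, $J$ and $u_0$, and for the two families below their constants are locally bounded in $(\alpha,\mu)$. The exact and discrete solutions are holomorphic in these parameters, being locally uniform limits of fixed point iterations. Only the hypothesis on the coefficient in Lemma \ref{montel} has to be checked.

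The error $e=u_h-u$ satisfies $e=\eta+\Pi\I(Ae-\alpha e)$. Let $A_1$ be the operator $A$ with kernel $1$. Suppose that, for $\alpha=0$ and a fixed mesh,
\[
A=\mu c_0A_1+O(\mu^2),\qquad \eta=\mu^l\eta^*+O(\mu^{l+1}).
\]
Then $e=\mu^l\eta^*+O(\mu^{l+1})$. At a node $t_*$ we have $\eta(t_*)=0$, so
\begin{equation}\label{coef}
\text{the coefficient of $\mu^{l+1}$ in $e(t_*)$ is }\ c_0\,\I A_1\eta^*(t_*).
\end{equation}

For $0\le\varsigma<1$, let $\mathcal M_\varsigma$ be the mesh whose nodes are $0$, $T$, a point $t_*$ chosen below, and the points of $(\varsigma+\mathbb Z)k$ in $(0,T)$. Place the origin of $\R^d$ inside a face of $\Omega$. Choose coordinates $x=(x_1,x')$ and $0<\ell<T-2\tau_0$ such that $\Omega$ agrees with $\{x_1>0\}$ in the ball $|x|<5\ell$. Put
\[
D=\{x:0<x_1<2\ell,\ |x'|<\ell\},
\]
where $x'$ is absent if $d=1$.

\subsection{Smooth solutions}
Take
\[
J=\frac{\alpha+\mu}{|\Omega|}\,e^{\mu\tau},\qquad u(t,x)=e^{\mu t}\quad(t\ge-\tau_{max}).
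\]
This function solves \eqref{NF}. We use the mesh $\mathcal M_0$ and set $e_k=e(t_*)$. Formula \eqref{coef} applies with $c_0=1/|\Omega|$, $l=q+1$ and $\eta^*=(\Pi-\Id)t^{q+1}/(q+1)!$. On every slab of length $k$, $\eta^*$ is the same nonzero polynomial of mean zero, up to translation. On the initial uniform part of the mesh we therefore have
\[
\I\eta^*(t)=k^{q+2}R(t/k),
\]
where $R$ is real, continuous, $1$-periodic, nonconstant and independent of $k$.

For $\tau=\tau_0$, choose $\vartheta\in(0,1)$ with $R(\vartheta)\ne0$, and let $t_*=\tau_0+\vartheta k$. The coefficient \eqref{coef} is $k^{q+2}R(\vartheta)$, as required.

For $\tau=\tau_0+|x-y|$, let $t_*=\tau_0+\ell$ and $\ell/k\in\mathbb N$. On $D$ the coefficient equals $c_0k^{q+2}F(x_1)$, where
\[
F(x_1)=\int_{y_1<x_1}\psi(y)\,dy,\qquad \psi(y)=R(-|y|/k)\,\mathbf 1_{\{|y|<\ell\}} .
\]
The derivative $F'$ is even and supported in $[-\ell,\ell]$. Hence $F(0)=F(\ell)/2$, and $F=F(\ell)$ on $[\ell,2\ell]$. With $\mathbf e_1$ the first unit vector, integration by parts gives
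\[
\hat\psi(\lambda\mathbf e_1)=2\int_0^\ell F'(s)\cos(\lambda s)\,ds=F(\ell)+2\lambda\int_0^\ell(F(s)-F(\ell))\sin(\lambda s)\,ds .
\]
Consequently,
\begin{equation}\label{Flow}
|\hat\psi(\lambda\mathbf e_1)|\le C\lambda\|F\|_{L^2(0,2\ell)}\qquad\text{for }\lambda\ge1 .
\end{equation}

We now compute the left side in polar coordinates. By the Bessel asymptotics \cite[Chapter VIII]{St}, the function
\[
\rho^{(d-1)/2}\int_{\mathbb S^{d-1}}e^{i\rho\omega_1}d\omega-2(2\pi)^{(d-1)/2}\cos\bigl(\rho-(d-1)\pi/4\bigr)
\]
is bounded on $(0,\infty)$ and tends to zero at infinity. Choose an integer $m\ge1$ with $R_m=\int_0^1R(-s)e^{2\pi ims}ds\ne0$, and let $\lambda=2\pi m/k+\nu$ with fixed $\nu\in\R$. Dominated convergence and averaging of periodic functions show that, as $k\to0$,
\[
\lambda^{(d-1)/2}\hat\psi(\lambda\mathbf e_1)\to2(2\pi)^{(d-1)/2}\operatorname{Re}\Bigl[R_me^{-i(d-1)\pi/4}\int_0^\ell s^{(d-1)/2}e^{i\nu s}ds\Bigr].
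\]
At $\nu=0$ the integral is real and nonzero, while its derivative in $\nu$ is imaginary and nonzero. So the limit is nonzero for some $\nu$. By \eqref{Flow}, $\|F\|_{L^2(0,2\ell)}\ge ck^\gamma$ for small $k$. The coefficient thus has norm at least $ck^{q+2+\gamma}=ck^{q+(d+5)/2}$, and Lemma \ref{montel} proves case (i).

\subsection{An incompatible history}
Take $J=\mu$ and $u_0(t,x)=-t$, the history of the first test in \cite[Section 5.1]{PVG}. We let $e_k$ be the average over $\varsigma\in[0,1)$ of the errors $e(t_*)$ on the meshes $\mathcal M_\varsigma$. A lower bound for this average implies a lower bound for at least one of the meshes.

Put $U_1=\I A_1t_+$ and $U_2=\I A_1U_1$, where $t_+=\max\{t,0\}$. Both functions vanish for $t\le\tau_0$. For $\alpha=0$ we have $u=\mu\I A_1(t_+-t)+O(\mu^2)$ on $[0,T]$. The function $\I A_1t$ is quadratic in time and $q\ge2$. Hence \eqref{coef} applies with $c_0=l=1$ and $\eta^*=(\Pi-\Id)U_1$.

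Let $k<\tau_0/2$. Only values of $\eta^*$ at times $t\le t_*-\tau_0$ enter \eqref{coef}, and $U_1$ vanishes near $t=0$. We may therefore replace $\Pi$ by the interpolant $\Pi_\varsigma$ on the infinite mesh $(\varsigma+\mathbb Z)k$. On the unit interval the interpolant has the form
\[
\Pi f(\vartheta)=\int_0^1\pi_1(\vartheta,s)f(s)\,ds+\pi_0(\vartheta)f(1)
\]
with polynomials $\pi_0$ and $\pi_1$. As $\varsigma$ varies, the relative position $\vartheta$ of a given time in its slab is uniformly distributed. Thus
\[
\int_0^1(\Pi_\varsigma-\Id)f(t)\,d\varsigma=\int_{-1}^1f(t-k\sigma)\,d\kappa(\sigma),
\]
where the measure $\kappa$ is independent of $k$ and equals an integrable density minus $\delta_0$. In particular, $\kappa\ne0$. Since $\I A_1$ commutes with these translations of $U_1$, the coefficient of $\mu^2$ in $e_k(0,\mu)$ is
\begin{equation}\label{avg}
\int_{-1}^1U_2(t_*-k\sigma,x)\,d\kappa(\sigma).
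\end{equation}
For $m\ge1$ define $\Psi_m(\xi)=\int(\xi-\sigma)_+^m\,d\kappa(\sigma)$. Its derivative of order $m+1$ is $m!\,\kappa$, so $\Psi_m$ is not constant on $[-2,2]$.

For $\tau=\tau_0$ we have $U_2=|\Omega|^2(t-2\tau_0)_+^3/6$. Choose $t_*=2\tau_0+\xi k$ with $|\xi|\le2$ and $\Psi_3(\xi)\ne0$. Then \eqref{avg} is a fixed nonzero multiple of $k^3$, as required.

For $\tau=\tau_0+|x-y|$, choose $t_*=2\tau_0+\ell$. With $L=t-2\tau_0$,
\[
U_2(t,x)=\frac16\int_\Omega\int_\Omega\bigl(L-|x-y|-|y-z|\bigr)_+^3\,dz\,dy .
\]
If $x\in D$ and $L\le2\ell$, we may replace $\Omega$ by the half-space. Put $v=x-y$ and $w=y-z$. Then $U_2$ is the integral over $\R^{2d}$, which is independent of $x$, minus
\[
M(L,x_1)=\frac16\iint_{\max\{v_1,\,v_1+w_1\}>x_1}(L-|v|-|w|)_+^3\,dv\,dw .
\]
This function vanishes for $L\le x_1$. For $\delta=L/x_1-1>0$, scaling gives
\begin{equation}\label{Mformula}
M(L,x_1)=\frac{x_1^{2d+3}}2\int_0^\delta(\delta-\epsilon)^2P(\epsilon)\,d\epsilon ,
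\end{equation}
where $P(\epsilon)$ is the measure of the set on which $|v|+|w|<1+\epsilon$ and $\max\{v_1,v_1+w_1\}>1$.

We claim that $\epsilon^{-d}P(\epsilon)$ has a positive finite limit as $\epsilon\to0$. On the part of the set where $v_1>1$ we have $|w|<\epsilon$ and $1<|v|<1+\epsilon$, so this part has measure $O(\epsilon^{d+1})$. On the part where $v_1+w_1>1$, substitute
\[
v=(s,\sqrt\epsilon\,v'),\qquad w=(1-s+\epsilon b,\sqrt\epsilon\,w').
\]
The Jacobian is $\epsilon^d$, and the conditions become $b>0$ and $(|v|-v_1)+(|w|-w_1)<\epsilon(1-b)$. For $\epsilon<1$ they force $b<1$ and $|s|,|v'|,|w'|\le2$. The indicator function of this set converges almost everywhere to that of
\[
0<s<1,\qquad b>0,\qquad b+\frac{|v'|^2}{2s}+\frac{|w'|^2}{2(1-s)}<1 .
\]
Dominated convergence proves the claim.

By \eqref{Mformula} there is now a constant $c_1>0$ such that
\[
M(\ell-k\sigma,\ell-k\xi)=c_1k^{d+3}\bigl((\xi-\sigma)_+^{d+3}+o(1)\bigr),
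\]
uniformly for $|\sigma|\le1$ and $|\xi|\le2$. On the strip $x_1=\ell-k\xi$, $|\xi|\le2$, of $D$, the function \eqref{avg} is therefore a constant minus $c_1k^{d+3}(\Psi_{d+3}(\xi)+o(1))$. The strip has width $4k$, and $\Psi_{d+3}$ has positive distance from the constants in $L^2(-2,2)$. Hence \eqref{avg} has norm at least $ck^{d+7/2}$. Lemma \ref{montel} proves case (ii), and with it Theorem \ref{sharp}.\hfill$\square$

\section{Concluding remarks}
We have shown that the dGcG-FEM is superconvergent at the time nodes without any relation between the time mesh and the delay. Under (H2) and (H3), the order is $\min\{2q+1,q+(d+5)/2\}$ for smooth solutions and $\min\{2q+1,d+7/2\}$ for arbitrary $C^3$ histories. On polytopes with $0<2\tau_0<T$, these are the exact worst-case orders over data and meshes. For $q\ge2$ they exceed the corresponding worst-case orders $q+2$ and $3$ for a constant delay.

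The estimates hold on finite time intervals, and the decay of $E_h$ depends on the spatial smoothness of the solution. As in the analysis of \cite{PVG}, quadrature errors are not included, and they may matter. For $q=1$ and a constant delay that is not a multiple of the step, the computations in \cite[Section 5.1]{PVG} show order two, whereas Theorem \ref{main}(b) gives order three with exact integration. A possible cause is the use of Gaussian quadrature across the jumps and kinks of the delayed solution. We have not studied which quadrature rules preserve the orders proved here.

\end{document}
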